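# Tight randomized query bounds for learning finite groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be any group of order $n$. We show that the best expected fraction of the Cayley table of $G$ that a randomized $q$-query algorithm can recover under every labeling is, up to an additive $o(1)$, the largest fraction of the table contained in a set of $q$ elements. In the worst case over groups, $\alpha n$ queries therefore recover an $\alpha^3\pm o(1)$ fraction, for $0\le\alpha\le1$. We also show that the zero-error randomized query complexity of recovering the whole table is $n-(1+o(1))\,n/\ln n$, for groups and for rings. Only queries are counted, not running time.

*Keywords:* Query complexity; Group; Cayley table; Quasirandom group

## 1. Introduction

Zumbrägel et al. [16] ask how many products must be looked up to learn an unknown operation on $n$ elements. They recover Abelian groups with $n$ queries and rings with $n+(\lg n)^2$ queries, and they prove a counting lower bound of about $n-n/\ln n$. Chang [6] observes that $O(n\log n)$ queries suffice for every group. He also shows that without associativity, or without inverses, $o(n^2)$ queries may recover only an expected $o(1)$ fraction of the table. Balister et al. [3] recently gave a deterministic $(1+o(1))n$-query algorithm for all groups. For Abelian groups they gave a randomized algorithm with $n-\Theta(n/\log n)$ queries, leaving the constant undetermined.

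These results raise two questions. How hard is Chang's partial recovery problem when all the group axioms hold? How far can the upper bound for exact recovery be lowered? We answer both for randomized algorithms.

For the first question, let $\tau_G(q)$ be the largest fraction of the entries $a\cdot b=c$ of $G$ whose three elements lie in one set of at most $q$ elements. We prove that $q$ queries cannot guarantee an expected fraction above $\tau_G(q)+o(1)$, although they may involve as many as $3q$ elements. This holds even if inversion queries are allowed and $G$ is known up to isomorphism. An algorithm that knows nothing about $G$ attains the bound. Hence $\alpha n$ queries recover an $\alpha^3-o(1)$ fraction for every group, and the groups $\mathrm{PSL}_2(p)$ show that $\alpha^3$ cannot be improved.

For the second question, we give a zero-error algorithm that recovers every group with an expected $n-(1-o(1))\,n/\ln n$ multiplication queries. Compared with [3], this removes commutativity and determines the constant, which is new for Abelian groups too. Thus the counting bound is tight in its second-order term for every isomorphism type. We do not determine that term for deterministic algorithms.

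Related work concerns recovery from uniformly random entries [3], sublinear identification of the isomorphism type of an Abelian group [5], and small sets of entries that force an isomorphism type [8]. Our proofs borrow three techniques. The main count uses a random order of exposure, as in the entropy arguments of Radhakrishnan [13] and of Glebov and Luria [9]. We pass from approximate to exact homomorphisms as in [4,14]. Finally, we run Spielman's construction of codes [15] over a group; see [7] for other codes over noncommutative groups.

Section 2 collects definitions and known facts. Section 3 treats partial recovery, and Section 4 treats exact recovery. The Appendix proves two auxiliary lemmas by standard methods.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$ and $\ell=\ln n$. Throughout, $n$ is sufficiently large, and all asymptotic estimates are uniform over groups of order $n$. An algorithm is given the groundset $[n]$ of an unknown group. A multiplication query returns $a\cdot b$, and an inversion query returns $a^{-1}$.

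**Definition 1.** A *$q$-query algorithm* makes at most $q$ queries and outputs a table $P\colon[n]^2\to[n]$. It *recovers* the entries $(a,b)$ with $P(a,b)=a\cdot b$. A *zero-error algorithm* is a randomized algorithm that always outputs the whole Cayley table correctly.

**Definition 2.** For a group $G$ of order $n$,
$$\tau_G(q)=\frac1{n^2}\max_{A\subseteq G,\ |A|\le q}\bigl|\{(a,b)\in A^2: ab\in A\}\bigr|.$$

Each element occurs in at most $3n$ entries, so
$$\tau_G(q+m)\le\tau_G(q)+3m/n.\tag{1}$$

Fix a set $\mathcal H$ containing one group of order $n$ from each isomorphism class.

**Fact 3** ([12]). $|\mathcal H|\le\exp(O(\ell^3))$.

**Fact 4** ([16, Lemmas 6 and 7], [3, Theorem 7]). *If each query has at most $n$ possible answers, then identifying a uniformly random member of a set $\mathcal X$ with zero error takes at least $\log_n|\mathcal X|$ queries in expectation. If $\mathcal X$ consists of the groups on $[n]$ isomorphic to a given group, this is at least $n-n/\ln n-\lg n$.*

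**Fact 5** ([2,10]). *If every nontrivial complex representation of $G$ has dimension at least $D$, then each $A\subseteq G$ has at most $|A|^3/n+n^2/\sqrt D$ pairs $(a,b)\in A^2$ with $ab\in A$. For $\mathrm{PSL}_2(p)$ with $p\ge5$ prime, one may take $D=(p-1)/2$.*

**Fact 6** ([11]). *Suppose that $Z$ depends on at most $n$ independent variables, and that changing one of them changes $Z$ by at most $2$. Then $\Pr[|Z-\mathbb EZ|\ge\lambda]\le2e^{-\lambda^2/(2n)}$.*

## 3. Hardness of partial recovery

Let $P\colon[n]^2\to[n]$ be a table, $H$ a group and $\psi\colon[n]\to H$ a bijection. For $y\in[n]$ and $h\in H$, define
$$\begin{aligned}
N_1(y,h)&=|\{b: h\,\psi(b)=\psi(P(y,b))\}|,\\
N_2(y,h)&=|\{a: \psi(a)\,h=\psi(P(a,y))\}|,\\
N_3(y,h)&=|\{(a,b): P(a,b)=y,\ \psi(a)\psi(b)=h\}|.
\end{aligned}$$
Thus $N_j(y,h)$ counts the triples $(a,b,P(a,b))$ that have $y$ in position $j$ and whose other two coordinates suggest the value $h$ for $y$. Note that $\sum_{y,h}N_j(y,h)=n^2$. The next lemma says that the popular suggestions have a short description.

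**Lemma 7.** *Fix a constant $C>0$. For all $P$ and $H$ there is a family of $e^{O(n/\ell)}$ triples $(L_1,L_2,L_3)$ of subsets of $[n]\times H$ with the following property. For every bijection $\psi$, some member satisfies*
$$\{(y,h):N_j(y,h)\ge n/\ell^{C}\}\subseteq L_j\subseteq\{(y,h):N_j(y,h)\ge n/\ell^{C+5}\},\qquad j=1,2,3.$$

**Proof.** Given $\psi$, put each element of $[n]$ into a set $S$ independently with probability $\ell^{-2}$. Let $N_j^S(y,h)$ count those triples counted by $N_j(y,h)$ whose other two coordinates lie in $S$.

For fixed $j,y,h$, these two coordinates determine each other. So the membership of one element affects $N_j^S(y,h)$ by at most $2$. Also $\mathbb EN_j^S(y,h)\ge N_j(y,h)/\ell^4$. By Fact 6 and the union bound, some $S$ with $|S|\le2n/\ell^2$ has $N_j^S(y,h)\ge n/\ell^{C+5}$ whenever $N_j(y,h)\ge n/\ell^C$.

Take $L_j=\{(y,h):N_j^S(y,h)\ge n/\ell^{C+5}\}$. These sets are determined by $S$ and $\psi|_S$, for which there are at most $(n^2+1)^{2n/\ell^2}=e^{O(n/\ell)}$ possibilities. □

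**Theorem 8.** *Let $G$ be a group of order $n$. For each randomized $q$-query algorithm with multiplication and inversion queries, there is a group on $[n]$, isomorphic to $G$, on which the expected fraction of recovered entries is at most*
$$\tau_G(q)+O\!\left(\frac{\ln\ln n}{\ln n}\right).$$

**Proof.** Choose a bijection $\psi\colon[n]\to G$ uniformly at random, and give $[n]$ the operation that makes $\psi$ an isomorphism. By averaging, it suffices to bound the expected fraction for a deterministic algorithm. Such an algorithm has at most $n^q$ possible outputs.

Fix one of them, $P$. Call $y$ *heavy* for $(P,\psi)$ if $N_j(y,\psi(y))\ge n/\ell$ for some $j$. For $m\le n$, we count the bijections with at least $m$ heavy elements. Lemma 7 with $C=1$ gives a set $L=L_1\cup L_2\cup L_3$, of size at most $3n\ell^6$, that contains $(y,\psi(y))$ for every heavy $y$. So $\psi$ is specified by $L$, an $m$-element subset of $L$, and $n-m$ further values. The number of such bijections is at most
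$$e^{O(n/\ell)}\,(3e\ell^6)^n\,n^{n-m}.$$

Now sum over $P$ and divide by $n!\ge(n/e)^n$. The probability that the actual output has at least $m$ heavy elements is at most $n^{q-m}e^{O(n\ln\ell)}$. This is at most $e^{-n}$ for a suitable $m=q+O(n\ln\ell/\ell)$. (If this $m$ exceeds $n$, the probability is $0$.)

The number of recovered entries with $y$ in position $j$ is $N_j(y,\psi(y))$. Hence at most $3n^2/\ell$ recovered entries involve an element that is not heavy. If there are fewer than $m$ heavy elements, at most $\tau_G(m)n^2$ other entries are recovered. Inequality (1) completes the proof. □

The matching algorithm rests on the following lemma, proved in the Appendix.

**Lemma 9.** *With $O(n/\ell^2)$ multiplication queries to an unknown group $G$, and with probability $1-O(1/n)$, a randomized algorithm finds $H\in\mathcal H$, a set $S\subseteq H$ with $SS=H$, and the restriction to $S$ of an isomorphism $\iota\colon H\to G$.*

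**Theorem 10.** *For every $q$, there is a randomized $q$-query algorithm, using only multiplication queries, that recovers an expected fraction at least $\tau_G(q)-O(1/\ln^2n)$ of the table of every group $G$ of order $n$.*

**Proof.** Let $q_0=O(n/\ell^2)$ be the cost of Lemma 9. If $q\le q_0$, the claim is trivial by (1). Otherwise apply the lemma. Since $SS=H$, each further value of $\iota$ costs one query. Choose $A\subseteq H$ attaining $\tau_H(q-q_0)$ and find $\iota$ on $A$. This recovers $\tau_G(q-q_0)n^2$ entries, and (1) applies. □

**Corollary 11.** *Let $0\le\alpha\le1$. With $\lfloor\alpha n\rfloor$ queries, a randomized algorithm recovers an expected $\alpha^3-o(1)$ fraction of the table of every group of order $n$. No algorithm with this many queries guarantees more than $\alpha^3+o(1)$ on all groups isomorphic to $\mathrm{PSL}_2(p)$, as $p\to\infty$.*

**Proof.** A random set of $\lfloor\alpha n\rfloor$ elements shows that $\tau_G(\lfloor\alpha n\rfloor)\ge\alpha^3-O(1/n)$. For $\mathrm{PSL}_2(p)$, Fact 5 gives $\tau_G(\lfloor\alpha n\rfloor)\le\alpha^3+o(1)$. Apply Theorems 8 and 10. □

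## 4. Exact recovery at the counting bound

The idea is to choose slightly fewer than $n/\ell$ random elements and to spend about one query on each remaining element, expressing it as a word in the chosen ones. With $k$ chosen elements there are $n^k$ ways to assign values to them. We show that an assignment without structure makes all $n$ words distinct with probability at most about $e^{-n}$. Assignments with partial structure survive more easily, but there are fewer of them. An error-correcting code excludes the assignments that are almost correct.

### 4.1. The algorithm

A *word map* is a map $\Gamma^m\to\Gamma^{m'}$ each of whose coordinates is a fixed nonempty product of input coordinates, the same for every group $\Gamma$. Let $d$ denote Hamming distance. The next lemma is Spielman's construction [15] and is verified in the Appendix.

**Lemma 12.**

(i) *For $0<\varepsilon\le1$ and $m\ge1$, there is a word map $C_{\varepsilon,m}\colon\Gamma^m\to\Gamma^{\lceil\varepsilon m\rceil}$ such that $d(C_{\varepsilon,m}(x),C_{\varepsilon,m}(x'))\ge d(x,x')$ whenever $d(x,x')\le\varepsilon^2m/1000$. Its coordinates are products, in increasing order of index, over subsets of $[m]$ of total size at most $6m$.*

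(ii) *For $m$ a power of $2$, there is a word map $E_m\colon\Gamma^m\to\Gamma^{4m}$, computable with $36m$ multiplications, such that $d(E_m(x),E_m(x'))\ge m/4000$ whenever $x\ne x'$.*

Fix $0<\varepsilon\le1/100$, and put
$$k=\lfloor(1-10\varepsilon)n/\ell\rfloor,\qquad\delta=\varepsilon^2/10^4,\qquad\eta=\delta/4.$$
Let $m$ be the least power of $2$ with $m\ge\lceil\varepsilon k\rceil$. Put $k'=4m\le9\varepsilon k$ and $K=k+k'$. Then
$$n/(2\ell)\le K\le(1-\varepsilon)n/\ell.\tag{2}$$

Given an injection $\sigma\colon[k']\to[k]$, define a word map $U\colon\Gamma^k\to\Gamma^K$ as follows. Pad $C_{\varepsilon,k}(t)$ to length $m$ by repeating its first coordinate, and apply $E_m$ to get $(c_1,\dots,c_{k'})$. Then set
$$U(t)=(t_1,\dots,t_k,\ c_1t_{\sigma(1)},\dots,c_{k'}t_{\sigma(k')}).$$
We have
$$d(U(t),U(t'))\ge\delta k\qquad\text{for all }t\ne t'.\tag{3}$$
This is clear if $d(t,t')\ge\delta k$. Otherwise at least $\varepsilon k/4000\ge2\delta k$ of the $c_i$ change, and $t_{\sigma(i)}$ changes for fewer than $\delta k$ indices $i$.

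On the unknown group $G=([n],\cdot)$, the algorithm runs as follows.

1. Choose $t_1,\dots,t_k\in G$ and $\sigma$ independently and uniformly. Compute $(u_1,\dots,u_K)=U(t)$ by queries. In computing $C_{\varepsilon,k}(t)$, multiply from left to right and compute the product over each index set only once. Let $\Omega$ consist of the $t_i$ and all the answers, and let $X=G\setminus\Omega$.
2. For each $x\in X$, choose $\omega(x)\in[K]$ independently and uniformly, and query $x\cdot u_{\omega(x)}$.
3. Regard each query $x\cdot u_i$ of Steps 2 and 3 as an edge between $x$ and $xu_i$. While the set $Y$ of vertices not connected to $\Omega$ is nonempty, query $x\cdot u_i$ for uniformly random $x\in Y$ and $i\in[K]$. Stop after at most $n^{2/3}$ such queries.
4. If only one group operation on $[n]$ agrees with all the answers, output it. Otherwise run the deterministic $O(n\log n)$-query algorithm of [6, Theorem 7].

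The output is always correct. Note that $|\Omega|=O(n/\ell)$, and that Step 1 expresses each element of $\Omega$ as a word in the $t_i$.

**Lemma 13.** *Steps 1–3 make at most $n-(1-100\varepsilon)n/\ell+O(n/\ell^2)$ queries in expectation.*

**Proof.** Consider the singletons of $[k]$ and the nonempty initial segments of the subsets defining $C_{\varepsilon,k}$. Let $N\le7k$ be the number of distinct sets among them. Computing $C_{\varepsilon,k}(t)$ takes $N-k$ queries.

The products over two distinct sets coincide with probability $1/n$, because some $t_i$ occurs in just one of them. Hence $\mathbb E|\Omega|\ge N-N^2/n$. The rest of Step 1 takes at most $40m\le90\varepsilon k$ queries, and Step 2 takes $n-|\Omega|$. The expected total is at most $n-(1-90\varepsilon)k+O(n/\ell^2)$. □

### 4.2. Typical random choices

Let $s=n/K$ and $s_i=|\omega^{-1}(i)|$. The *graph of $\omega$* has an arc $x\to xu_{\omega(x)}$ for each $x\in X$.

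**Lemma 14.** *With probability $1-n^{-\Omega(1)}$, the following all hold.*

(i) *No element occurs more than $\ell^3$ times among $u_1,\dots,u_K$.*

(ii) *Every function $F$ on $G$ satisfies $\Pr_{x,y}[F(x)\ne F(y)]\le72\Pr_{x,i}[F(x)\ne F(xu_i)]$, where $x,y\in G$ and $i\in[K]$ are uniform.*

(iii) *The graph of $\omega$ has at most $n^{3/5}$ cycles and maximum indegree at most $\ell$, and $\sum_i|s_i-s|\le n/\ell^{1/3}$.*

(iv) *Step 3 ends with $Y=\emptyset$.*

**Proof.** (i) The probability that some element occurs at least $\ell$ times among the $t_i$ is at most $n(k/n)^\ell\le n\ell^{-\ell}$. Otherwise, fix $t$ and expose $\sigma$ one value at a time. Each $c_it_{\sigma(i)}$ equals a given element with conditional probability at most $2\ell/k$. So the probability that some element occurs at least $\ell^2$ times among these products is at most $n(e/\ell)^{\ell^2}$.

(ii) Each $t_i$ repeats an earlier one with conditional probability at most $1/\ell$. So, except with probability $O(1/n)$, the first $\lfloor k/2\rfloor$ of them form a set $T$ of size at least $k/4$. For a given $g$, each later $t_j$ independently satisfies $g\in Tt_j$ with probability at least $k/(4n)$. By the Chernoff bound, except with probability $O(1/n)$, every $g$ equals $u_iu_j$ for at least $k^2/(16n)\ge K^2/(36n)$ pairs $(i,j)$. Then
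$$\Pr_{x,g}[F(x)\ne F(xg)]\le36\Pr_{x,i,j}[F(x)\ne F(xu_iu_j)]\le72\Pr_{x,i}[F(x)\ne F(xu_i)].$$

(iii) Assume (i), and follow the arcs from a vertex $x$. Each newly exposed arc leads to $x$ with probability at most $\ell^3/K$. Hence the expected number of cycles of length at most $\sqrt n$ is $O(\sqrt n\,\ell^4)$. There are at most $\sqrt n$ longer cycles, so Markov's inequality bounds the total.

Each indegree is a sum of independent indicators with total mean at most $1$. It therefore exceeds $\ell$ with probability at most $1/\lceil\ell\rceil!$. Finally, $\mathbb E\sum_i|s_i-s|\le|\Omega|+\sqrt{nK}=O(n/\sqrt\ell)$, and Fact 6 applies.

(iv) Assume (i)–(iii). After Step 2 each component of $Y$ contains a cycle, so there are at most $n^{3/5}$ components. Apply (ii) to the indicator function of $Y$. A query of Step 3 then has its answer outside $Y$ with probability at least
$$\frac{1-|Y|/n}{72}\ge\frac{|\Omega|}{72n}\ge\frac1{144\,\ell^4}.$$
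Each such query removes a component from $Y$. So $O(n^{3/5}\ell^4)$ queries suffice in expectation, and Markov's inequality applies. □

### 4.3. Consistent operations are nearly correct

Fix an outcome of Step 1 satisfying Lemma 14(i). A *solution* for $\omega$ is a group $H\in\mathcal H$ together with a bijection $\psi\colon G\to H$ such that $\psi(ab)=\psi(a)\psi(b)$ for each query $(a,b)$ of Steps 1 and 2. For a solution, write
$$v_i=\psi(u_i),\qquad\theta_i=\Pr_{x\in G}[\psi(xu_i)=\psi(x)v_i],\qquad\bar\theta=\frac1K\sum_i\theta_i.$$
Call $\omega$ *bad* if it satisfies Lemma 14(iii) and has a solution with $\bar\theta<1-\eta$.

**Lemma 15.** *The probability that $\omega$ is bad is $e^{-\Omega(n)}$.*

**Proof.** We attach advice to each bad $\omega$. We then describe a random process that, given $G$, the outcome of Step 1 and the advice, outputs $\omega$ with probability much larger than $K^{-|X|}$. Put $\gamma=(\varepsilon\eta/13)^2$. For each bad $\omega$, fix a solution $(H,\psi)$ with $\bar\theta<1-\eta$.

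*Small trees.* Delete one arc from each cycle of the graph of $\omega$. This leaves a forest directed toward its roots. While some nonroot vertex has a subtree with at least $\ell^2$ vertices, choose one none of whose children has this property, and delete its outgoing arc. The detached tree is never cut again, so this happens at most $n/\ell^2$ times.

Let $R$ be the set of vertices whose arcs have been deleted. Then $|R|\le2n/\ell^2$, and the set of roots is $\Omega\cup R$. By the indegree bound, each tree has at most $1+\ell^3\le\ell^4$ vertices.

*Lists.* For $(x,i)\in G\times[K]$, let
$$w(x,i)=\psi^{-1}\bigl(\psi(xu_i)v_i^{-1}\bigr).$$
For each $i$, the map $x\mapsto w(x,i)$ is a permutation with $\theta_in$ fixed points.

Apply Lemma 7 to the Cayley table of $G$ with $C=10$. For this table, each of the sums $\sum_hN_1(y,h)$, $\sum_yN_1(y,h)$ and $\sum_hN_2(y,h)$ equals $n$. We obtain sets $L_1,L_2\subseteq G\times H$ with two properties.

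- Each row and each column of $L_1$ has at most $\ell^{15}$ members. If $w(x,i)=w$ for at least $K/\ell^5$ indices $i$, then $(x,\psi(w))\in L_1$. Indeed, these indices give at least $K/\ell^8\ge n/\ell^{10}$ distinct elements $u_i$.
- Each row of $L_2$ has at most $\ell^{15}$ members. If $\theta_i\ge\gamma$, then $(u_i,v_i)\in L_2$.

*The advice.* Let $\vartheta_i=\gamma\lfloor\theta_i/\gamma\rfloor$. The advice of $\omega$ consists of
$$H,\quad L_1,\quad L_2,\quad R,\quad\omega|_R,\quad\psi|_R,\quad(\vartheta_i)_{i\in[K]},\quad(v_i)_{i\in[K]}.$$
It determines $\psi$ on all the roots, since the elements of $\Omega$ are words in the $t_i$ computed by queries.

There are $e^{o(n)}$ possibilities for everything except the $v_i$. After that, $v_i$ has at most $\ell^{15}$ possibilities if $\vartheta_i>0$, and at most $n$ otherwise. As $\ell^{15K}=e^{o(n)}$, the number of advice strings with a given vector $\vartheta$ is at most
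$$e^{o(n)}\,n^{z(\vartheta)},\qquad\text{where }z(\vartheta)=|\{i:\vartheta_i=0\}|.\tag{4}$$

*The process.* For $\theta,\xi\in[0,1]$, define
$$f(\theta,\xi)=\theta\xi+(1-\theta)\xi^2,\qquad F_i(\xi)=f(\vartheta_i,\xi)+\gamma.$$
Then $F_i(\xi)\ge\max\{\gamma,f(\theta_i,\xi)\}$.

Initially only the roots have values in $H$. Give each root an independent uniform *time* in $[0,1]$. Grow a tree from each root by breadth-first search, treating the roots one after another in decreasing order of time.

Suppose that the search visits a vertex $y$, with value $\psi(y)$, in a tree of time $\xi$. For $i=1,\dots,K$, it puts $x=yu_i^{-1}$ and $h=\psi(y)v_i^{-1}$, and examines the pair $(x,i)$. The pair is

- *open* if $x$ has no value yet and $h$ is not yet the value of any vertex;
- *special* if some vertex $x'$ already in the current tree has $(x,\psi(x'))\in L_1$ or $(x',h)\in L_1$.

An open pair is accepted with probability $n^{-1/2}$ if it is special, and with probability $1/(KF_i(\xi))$ otherwise. On acceptance, $x$ joins the tree with $\omega(x)=i$ and $\psi(x)=h$. If every vertex receives a value, the process outputs the resulting map $\omega$, taking $\omega|_R$ from the advice.

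Let $Q_a(\omega)$ be the probability of the output $\omega$ under the advice $a$. Then $\sum_\omega Q_a(\omega)\le1$.

Now fix a bad $\omega$ with advice $a$. For every choice of the times there is a *correct run*, which accepts exactly the pairs $(x,\omega(x))$ with $x\in X\setminus R$. These pairs are open when examined because $\psi$ is injective. The correct run rebuilds our forest and examines each pair of $G\times[K]$ once. By Jensen's inequality, $\ln Q_a(\omega)$ is at least the expectation, over the times, of the logarithm of the probability of the correct run. We estimate this expectation.

*Accepted pairs.* The order in which the correct run builds a given tree does not depend on the times. Call $x\in X\setminus R$ special if $(x,\omega(x))$ is special, and let $\nu$ be the number of special vertices. Since $KF_i\ge n^{5/6}$, the accepted pairs contribute at least
$$-|X|\ln K-\sum_{x\in X\setminus R}\int_0^1\ln F_{\omega(x)}(\xi)\,d\xi+\frac{\nu\ell}3.\tag{5}$$

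*Rejected pairs.* For fixed $y$, each of $x$ and $h$ determines $u_i$, and hence determines $i$ up to $\ell^3$ choices. So at most $2\ell^4\ell^{15}\ell^3$ special pairs are examined at $y$. Rejected special pairs therefore contribute $-o(n)$ in total.

For the others, use $\ln(1-p)\ge-p-p^2$. The terms $p^2$ sum to at most $nK/(\gamma K)^2=o(n)$. It remains to bound
$$W=\mathbb E\sum_{(x,i)\text{ open}}\frac1{KF_i(\xi)},$$
where $\xi$ is the time of the tree of $y=xu_i$. Each summand is at most $1/(\gamma K)$. Write $w=w(x,i)$, so that $h=\psi(w)$. The pair is open only if neither $x$ nor $w$ has been reached. There are four cases.

(a) *The tree of $y$ contains $x$ or $w$.* There are at most $2\ell^7$ such pairs for each $y$. They contribute $o(n)$ to $W$. In the remaining cases we assume that (a) fails.

(b) *$w=x$.* Given $\xi$, the pair is open with probability at most $\xi$, because the tree of $x$ must have a smaller time.

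(c) *$x$ and $w$ lie in different trees.* Given $\xi$, the pair is open with probability at most $\xi^2$. For each $i$, cases (b) and (c) together contribute at most
$$\frac nK\int_0^1\frac{f(\theta_i,\xi)}{F_i(\xi)}\,d\xi\le\frac nK.$$

(d) *$x$ and $w$ are distinct vertices of one tree.* At most $n\ell^4\cdot K/\ell^5$ such pairs have $(x,\psi(w))\notin L_1$. If $(x,\psi(w))\in L_1$, then whichever of $x$ and $w$ joins the tree later is a special vertex. Each vertex plays the role of $x$ in $K$ pairs and the role of $w$ in $K$ pairs. So there are at most $2K\nu$ pairs of this kind, and case (d) contributes at most $(n/\ell+2\nu)/\gamma$.

Altogether $W\le n+2\nu/\gamma+o(n)$. The term $2\nu/\gamma$ is absorbed by $\nu\ell/3$ in (5). The integrals in (5) are bounded, $|R|=o(n)$, and $\sum_i|s_i-s|=o(n)$. Therefore
$$\ln Q_a(\omega)\ge-|X|\ln K+s\sum_{i=1}^K\Bigl(-1-\int_0^1\ln F_i(\xi)\,d\xi\Bigr)-o(n).\tag{6}$$

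*Summing over the advice.* Define
$$g(\theta)=-1-\int_0^1\ln f(\theta,\xi)\,d\xi=-\int_0^1\ln\bigl(\theta+(1-\theta)\xi\bigr)\,d\xi.$$
Then $g(0)=1$, and $g(\theta)\ge(1-\theta)/2$ because $-\ln r\ge1-r$. Since $f(\theta,\xi)\ge\xi^2$, adding $\gamma$ to $f$ increases $\int_0^1\ln f$ by at most $\int_0^\infty\ln(1+\gamma/\xi^2)\,d\xi=\pi\sqrt\gamma\le\varepsilon\eta/4$.

Put $\Phi(\vartheta)=s\sum_ig(\vartheta_i)$. By (6),
$$K^{-|X|}\le Q_a(\omega)\exp\bigl(-\Phi(\vartheta)+\varepsilon\eta n/4+o(n)\bigr).$$
So the bad maps with a given advice have total probability at most $\exp(-\Phi(\vartheta)+\varepsilon\eta n/4+o(n))$.

By (2), $\ell\le(1-\varepsilon)s$. As $g(0)=1$ and $g\ge0$, this gives $n^{z(\vartheta)}\le e^{(1-\varepsilon)\Phi(\vartheta)}$. Moreover, $\Phi(\vartheta)\ge n(1-\bar\theta)/2\ge\eta n/2$. Using (4) and summing over the $e^{o(n)}$ vectors $\vartheta$ that occur, we conclude that $\omega$ is bad with probability at most $\exp(-\varepsilon\eta n/4+o(n))$. □

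### 4.4. Uniqueness

The next lemma follows the argument of [4,14].

**Lemma 16.** *Assume Lemma 14(ii), and let $(H,\psi)$ be a solution with $\bar\theta\ge1-\eta$. Then some isomorphism $\rho\colon G\to H$ satisfies $\rho(u_i)=\psi(u_i)$ for all but at most $2\eta K$ indices $i$.*

**Proof.** For $a\in G$, put $D_a(x)=\psi(ax)\psi(x)^{-1}$. Then $\Pr_{x,i}[D_a(xu_i)\ne D_a(x)]\le2\eta$. By Lemma 14(ii), $D_a$ takes a single value $\varphi(a)$ on at least a $1-\kappa$ fraction of $G$, where $\kappa=144\eta<1/4$.

Since $D_{ab}(x)=D_a(bx)D_b(x)$ and $3\kappa<1$, the map $\varphi$ is a homomorphism. Its kernel is trivial because $\psi$ is injective, so it is an isomorphism.

By averaging, some $x_0$ has $\psi(ax_0)=\varphi(a)\psi(x_0)$ for at least a $1-\kappa$ fraction of all $a$. Thus, for a constant $c\in H$, we have $\psi(y)=\varphi(y)c$ for at least a $1-\kappa$ fraction of all $y$. If $\theta_i\ge1/2>2\kappa$, then some $x$ satisfies
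$$\psi(u_i)=\psi(x)^{-1}\psi(xu_i)=c^{-1}\varphi(u_i)c.$$
At most $2\eta K$ indices have $\theta_i<1/2$. Take $\rho(y)=c^{-1}\varphi(y)c$. □

**Theorem 17.** *A zero-error algorithm recovers the Cayley table of every group of order $n$ with an expected number of multiplication queries at most*
$$n-(1-o(1))\frac n{\ln n}.$$
*The coefficient $1$ of $n/\ln n$ is optimal, even if the isomorphism type is known and inversion queries are allowed.*

**Proof.** Optimality is Fact 4. For the upper bound, suppose that Lemma 14(i)–(iv) hold and that $\omega$ is not bad. By Lemmas 14 and 15, this has probability $1-n^{-\Omega(1)}$.

Let $\circ$ be a group operation on $[n]$ that agrees with all the answers, and let $\psi$ be an isomorphism from $([n],\circ)$ to some $H\in\mathcal H$. Then $(H,\psi)$ is a solution, so Lemma 16 provides an isomorphism $\rho\colon G\to H$. The vectors $(\psi(u_i))_i$ and $(\rho(u_i))_i$ are the images under $U$ of $(\psi(t_i))_i$ and $(\rho(t_i))_i$. They differ in at most $2\eta K<\delta k$ places, so they are equal by (3).

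Hence $\psi=\rho$ on $\Omega$. Along each queried edge, $\psi(x)=\rho(x)$ holds if and only if $\psi(xu_i)=\rho(xu_i)$ does. By Lemma 14(iv), $\psi=\rho$ everywhere. Therefore $\circ$ is the true operation.

Step 4 thus makes $n^{1-\Omega(1)}$ queries in expectation. By Lemma 13, the expected total is at most $n-(1-101\varepsilon)n/\ell$ for all $n\ge n_0(\varepsilon)$. Finally, let $\varepsilon$ tend to $0$ sufficiently slowly. □

**Corollary 18.** *With addition and multiplication queries, the zero-error query complexity of recovering both Cayley tables of an unknown ring of order $n$ is $n-(1+o(1))\,n/\ln n$.*

**Proof.** Recover the additive group by Theorem 17. As in [16], distributivity then determines the multiplication from the at most $(\lg n)^2$ products of additive generators. For the lower bound, apply Fact 4 to the $n!$ rings on $[n]$ isomorphic to $\mathbb Z/n\mathbb Z$. □

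## Appendix. Proofs of Lemmas 9 and 12

**Proof of Lemma 9.** Let $r_0=\lceil3\lg n\rceil$ and $r=\lceil\ell^5\rceil$. Choose $x_1,\dots,x_r\in G$ independently and uniformly. The algorithm gives up if any search below fails.

We use random subproducts, as in [1]. The $2^{r_0}-1$ nonempty ordered subproducts of $x_1,\dots,x_{r_0}$ are uniform and pairwise independent. By Chebyshev's inequality, they cover $G$ with probability $1-O(1/n)$. Breadth-first search with these generators then uses $O(n/\ell^2)$ queries to find a set $B$ of $\lceil n/\ell^3\rceil$ elements, each with a word in the $x_i$.

With probability at least $1-n(1-\ell^{-3})^{r-r_0}=1-O(1/n)$, every $y\in G$ has $yx_i\in B$ for some $i>r_0$. The least such $i$ yields a word $w_y$ for $y$ in the $x_j$ and their inverses. It can be found with at most $r$ queries.

A *candidate* is a group $H\in\mathcal H$ with a generating sequence $h_1,\dots,h_r$. By Fact 3, there are $\exp(O(\ell^6))$ candidates. For each, put $f(y)=w_y(h_1,\dots,h_r)$, and say that $y$ *fails* if $f(yx_i)\ne f(y)h_i$ for some $i$.

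Draw $\lceil\sqrt n\rceil$ random elements $y$, and discard every candidate for which one of them fails. The same $O(\sqrt n\,r^2)$ queries serve all candidates. A candidate obtained from an isomorphism $G\to H$ always survives. With probability $1-O(1/n)$, every survivor has at most $n/\ell^2$ failing elements.

Take any survivor. Let $u$ and $v$ be words without inverses, of length at most $2r_0$, with $u(x)=v(x)$. Since $4r_0<\ell^2$, the union bound over their prefixes gives an element $y$ with
$$f(y)u(h)=f(y\,u(x))=f(y\,v(x))=f(y)v(h).$$
So $u(h)=v(h)$. Consequently, the rule $u(x)\mapsto u(h)$, for words of length at most $r_0$, defines a homomorphism $G\to H$ sending each $x_i$ to $h_i$. It is onto, and hence an isomorphism.

Let $\iota$ be its inverse. Every element of $H$ is a nonempty subproduct of $h_1,\dots,h_{r_0}$, so each value of $\iota$ costs at most $r_0$ queries. By Fact 6, a random subset of $H$ of density $\ell^{-3}$ shows that some $S$ with $|S|\le2n/\ell^3$ has $SS=H$. Computing $\iota$ on $S$ takes $O(n/\ell^2)$ queries. □

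**Proof of Lemma 12.** (i) Let $r=\lceil\varepsilon m\rceil$. Let each element of $[m]$ make five independent uniform choices among $r$ subsets, and join the subsets it chooses. For $1\le j\le\varepsilon^2m/1000$, the probability that some $j$ elements together choose at most $3j$ subsets is at most
$$\binom mj\binom r{3j}\Bigl(\frac{3j}r\Bigr)^{5j}\le\Bigl(\frac{9e^4j}{\varepsilon^2m}\Bigr)^j<2^{-j}.$$
So there is an outcome in which this happens for no such $j$.

In that outcome, the $5j$ choices of any $j$ elements hit more than $3j$ subsets, and therefore hit at least $j$ subsets exactly once. If $x$ and $x'$ differ in exactly these $j$ coordinates, then their products over each such subset differ, by cancellation. Replacing empty subsets by $\{1\}$ keeps the total size at most $6m$.

(ii) Let $E_1(x)=(x,x,x,x)$. For $m\ge2$, let
$$y=E_{m/2}(C_{1/2,m}(x)),\qquad E_m(x)=\bigl(x,\ y,\ C_{1/2,2m}(y)\bigr).$$
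By induction, this takes at most $6m+18m+12m=36m$ multiplications.

Let $x\ne x'$, with corresponding middle blocks $y$ and $y'$. We may assume that $d(x,x')\le m/4000$ and $d(y,y')\le m/4000$. By (i) and induction, $d(y,y')\ge m/8000$. By (i) again, the last blocks also differ in at least $m/8000$ places. □
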